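# Certifying Continuous Time Markov Chains Learned from Sample Executions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sen, Viswanathan and Agha learn an edge-labeled continuous-time Markov chain (CTMC) of unknown size from executions that stop with probability $p$ at each step, and ask how confidence in the result can be quantified. For every strongly connected chain we determine, up to constant factors, the smallest total variation error bound that a learner can report from $N$ executions if its reports must be valid for chains of all sizes. The answer depends on the exponent $\gamma$ with which the prefix tree of the sample grows. At fixed confidence and for $\gamma>2/3$ it is $N^{-2(1-\gamma)/(2-\gamma)}$, and this exponent vanishes with $p$. Under the promise that hidden changes in branching probabilities come with comparable changes in exit rate, it is $N^{-(1-3\gamma/4)}$, which beats $N^{-1/4}$ for every $p$. For promises given by a compact semialgebraic set of rate vectors, a convexity criterion decides whether the exponent vanishes with $p$.

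## 1. Introduction

The performance and reliability of a deployed system can be studied by learning a CTMC from its executions and passing that chain to a model checker. Sen, Viswanathan and Agha [15] proposed this approach and gave a state merging algorithm, in the style of ALERGIA [4], for identifying the chain in the limit. Their learner sees edge labels, propositions and holding times. It does not see states, and it is given no bound on their number. They close by asking how to quantify confidence in a model learned from a finite sample.

Later work does not settle the question. Mao et al. [11] prove convergence in the limit for temporal properties, and Wang et al. [18] study the speed of convergence empirically. Finite-sample guarantees assume visible states [2], or a known bound on their number together with a distinguishability parameter [7]. Daca et al. [8] show that total variation distance on infinite runs cannot be estimated by simulation. We use total variation distance on the stopped runs of [15], which bounds the error for all properties of those runs at once.

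We require the learner to output a model and an error bound that holds with probability $1-\alpha$, however many states the system has. Such bounds are called *honest* in statistics, where their connection with hypothesis testing is well known [10, 14]. We find the optimal honest bound at each strongly connected chain, including its dependence on $\alpha$.

The true error can be of order $N^{-1/2}$. However, if the prefix tree has about $N^\gamma$ nodes and $\gamma>2/3$, then certifying an error of $\epsilon$ at fixed confidence takes order $\epsilon^{-(2-\gamma)/(2-2\gamma)}$ executions. This exponent grows like $1/p$ as $p\to0$, even when the system has one state.

Continuous time offers a way around this bound. A mixture of coins is again a coin, so hidden variation in branching shows only when two executions share a history. A mixture of distinct exponential distributions is never exponential [13], so hidden variation in exit rates shows even in histories seen once. We call a system *faithful* if variation of the first kind is bounded by variation of the second. Under this promise the optimal number of executions drops to order $\epsilon^{-4/(4-3\gamma)}$, an exponent below 4 for every $p$. We also characterize the semialgebraic promises on rates that keep the exponent bounded.

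The closest technical work is on instance-optimal identity testing for discrete distributions, by Valiant and Valiant [17] and by Chhor and Carpentier [6]. High confidence is treated in [9] for the worst case and in [16] instance by instance. Our rate for arbitrary chains is the one that the $2/3$-norm of this theory suggests for untimed traces. We borrow its weighted chi-square statistic [17, 1] and its random perturbations [12].

For arbitrary chains, our addition is that this rate is attained with no reference model given, and that holding times cannot improve it. The rate for faithful chains and the criterion for promises are, to our knowledge, new. For $\gamma>2/3$ the faithful rate is polynomially smaller than the identity testing rate of the untimed traces alone. Its limit $N^{-1/4}$ as $p\to0$ is familiar from mixture models [5].

Section 2 gives definitions and the main theorem. Section 3 presents the learner and Section 4 the lower bounds. Section 5 treats general promises, Section 6 gives examples, and Section 7 concludes.

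## 2. Preliminaries

Fix a finite alphabet $\Sigma$, a finite set $AP$ of propositions, and a known stopping probability $p\in(0,1)$. Put $q=1-p$.

**Definition 1** *A* chain *is a tuple $M=(S,\Sigma,s_0,\delta,\rho,L)$ as in [15]. Here $S$ is finite, $s_0\in S$, $\delta:S\times\Sigma\to S$ is partial, the rate $\rho(s,a)\ge0$ is positive exactly when $\delta(s,a)$ is defined, and $L:S\to2^{AP}$. We assume that every state is reachable and has positive exit rate $E(s)=\sum_a\rho(s,a)$. The branching distribution of $s$ is $P(s,\cdot)=\rho(s,\cdot)/E(s)$.*

An absorbing state can be modeled by a self-loop with a reserved label.

A *trace* starts at $s_0$. At each state it records the propositions and stops with probability $p$. Otherwise it records a step $(a,t)$ and follows the edge $a$. For a rate vector $\rho$ with total $|\rho|$, the step has density
$$f_\rho(a,t)=\rho(a)e^{-|\rho|t}.$$
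Thus the label and the holding time are independent. An *untimed trace* omits the times. We write $\mathrm{TV}$ for total variation distance, and $d(M,M')$ for the TV distance between two trace distributions.

If a word $w$ labels a path from $s_0$, then $\rho_w,E_w,P_w$ refer to the state it reaches. Its *mass* $\pi_w$ is the probability that the labels of a trace begin with $w$. Among $N$ traces, the number $n_w$ of steps taken from $w$ has distribution $\mathrm{Bin}(N,q\pi_w)$.

We compare exit rates using
$$\Delta(x,y)=\frac{|x-y|}{x+y}=\tanh\left(\tfrac12\left|\ln\tfrac xy\right|\right),$$
which is a metric because $\tanh$ is increasing and concave on $[0,\infty)$. For $x\le y$, exponential densities with rates $x$ and $y$ both dominate $xe^{-yt}$. Their TV distance is therefore at most $1-x/y\le2\Delta(x,y)$.

**Definition 2** *A chain is* $K$-faithful *if all states $s,s'$ with $L(s)=L(s')$ satisfy*
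$$\mathrm{TV}\big(P(s,\cdot),P(s',\cdot)\big)\le K\,\Delta\big(E(s),E(s')\big).$$

For example, suppose that states with equal propositions have coordinatewise comparable rate vectors. This holds if the hidden state affects the rate of only one label, or is a load level that only slows actions down. Such a chain is 2-faithful, since for $\rho\le\rho'$ both branching distributions dominate $\rho/|\rho'|$.

**Definition 3** *A* learner *maps $N$ independent traces and a level $\alpha\in(0,1/8]$, possibly using randomness, to a chain $\hat M$ and a radius $r$. It is* honest *for a class $\mathcal C$ if $\Pr_M[d(M,\hat M)\le r]\ge1-\alpha$ for all $M\in\mathcal C$, all $N$ and all $\alpha$.*

Put $\ell=\ln(1/\alpha)$. The letter $C$ denotes sufficiently large constants depending only on $p$ and $\Sigma$, so a learner may use them. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may also depend on $M$ and $\mathcal C$. We write $X=O_P(R)$ if for each $\epsilon>0$ there is a $C_\epsilon$ such that $\Pr[X>C_\epsilon R]\le\epsilon$ for all large $N$, uniformly over $\ell\le N$.

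**Growth of the prefix tree.** Let $M$ be strongly connected, and define
$$A_\theta(s,s')=\sum_{a:\,\delta(s,a)=s'}\big(qP(s,a)\big)^\theta .$$
The spectral radius of $A_\theta$ is continuous and strictly decreasing in $\theta$. It is at least 1 at $\theta=0$ and equals $q$ at $\theta=1$. The *growth exponent* $\gamma\in[0,1)$ is the point where it equals 1.

For $0<\tau\le1$, let $B_\tau$ consist of the words of $M$ with mass below $\tau$ whose proper prefixes have mass at least $\tau$. This set is prefix-free. Its masses lie in $[\beta\tau,\tau)$, where $\beta$ is the least positive value of $qP(s,a)$.

**Lemma 1** *If $M$ is strongly connected, then $|B_\tau|\asymp\tau^{-\gamma}$ and*
$$\sum_{\pi_w<\tau}\pi_w\lesssim\tau^{1-\gamma},\qquad
\sum_{\pi_w\ge\tau}\pi_w^{2/3}\lesssim\begin{cases}1&\gamma<2/3,\\ \ln(2/\tau)&\gamma=2/3,\\ \tau^{2/3-\gamma}&\gamma>2/3.\end{cases}$$

**Proof:** Let $v>0$ satisfy $A_\gamma v=v$. The numbers $\pi_w^\gamma\,v(\delta(s_0,w))/v(s_0)\asymp\pi_w^\gamma$ are the prefix probabilities of a distribution on infinite words. Each infinite word of $M$ has exactly one prefix in $B_\tau$, which gives the first claim. It has $O(1)$ prefixes with mass in $[\tau,2\tau)$, because each letter multiplies the mass by at most $q$. So $O(\tau^{-\gamma})$ words have mass in that range. Summing over dyadic ranges gives the other claims. ∎

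In particular, for $\gamma>0$ the prefix tree of $N$ traces has expected size $\asymp\sum_w\min(1,N\pi_w)\asymp N^\gamma$.

Define $R_{\rm all}$ and $R_{\rm fa}$ to be $\sqrt{\ell/N}$ plus the following second terms.

| | $\gamma<2/3$ | $\gamma=2/3$ | $\gamma>2/3$ |
|---|---|---|---|
| $R_{\rm all}$ | $0$ | $\ell^{1/4}(\ln N)^{3/4}N^{-1/2}$ | $(\ell/N^2)^{(1-\gamma)/(2-\gamma)}$ |
| $R_{\rm fa}$ | $0$ | $\ell^{1/4}(\ln N)^{3/4}N^{-1/2}$ | $\ell^{1/4}N^{-(1-3\gamma/4)}$ |

For $\gamma>2/3$, both second terms have the form $(\ell/N^\gamma)^eN^{\gamma-1}$, with $e=(1-\gamma)/(2-\gamma)<1/4$ and $e=1/4$ respectively. It follows that $R_{\rm fa}\lesssim R_{\rm all}$, and that both rates are $\asymp\sqrt{\ell/N}$ when $N^\gamma\le\ell\le N$. These two facts also hold for $\gamma\le2/3$.

**Theorem 2** *Let $M$ be strongly connected. Either let $\mathcal C$ be the class of all chains and $R=R_{\rm all}$, or let $\mathcal C$ be the class of $K$-faithful chains and $R=R_{\rm fa}$. In the second case assume that $M$ is $K'$-faithful for some $K'<K$.*

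*(a) There is a learner, honest for $\mathcal C$ and independent of $M$, that on traces of $M$ has $r=O_P(R)$ and $d(M,\hat M)=O_P(N^{-1/2})$.*

*(b) There is a $c>0$, depending on $M$, $p$ and $\mathcal C$, such that for all large $N$ and all $\ell\le N$, every learner honest for $\mathcal C$ satisfies $\Pr_M[r\ge cR]\ge1/2$.*

Part (b) applies even to a learner designed for the particular chain $M$.

## 3. Learning with an Error Bound

We prove Theorem 2(a). We may suppose that $4N$ traces are available, since this changes the rates by constant factors. If $\ell>N$ the learner reports $r=1$. Otherwise it proceeds as in Figure 1.

```
algorithm certifyCTMC
Input:  4N traces, level α, optionally a promise K
Output: a chain and a radius
begin
  M̂  ← chain fitted to the first N traces
  r1 ← bound on the timing error, from the next N traces
  if K is given then
    r0, r2 ← bounds of Section 3.4, from the same N traces
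    return (M̂, r0 + (K+2)·r1 + r2/p)
  r3 ← bound on the untimed error, from the last 2N traces
  return (M̂, r3 + 2·r1)
end
```
Figure 1. Learning a chain together with an honest radius

### 3.1. Fitting a Model

Call two states equivalent if the same words label paths from them, and each such word leads to equal propositions and rate vectors. Merging equivalent states changes neither the traces nor the vectors $\rho_w$, so we may take $M$ to be minimal. We need identification in the limit with a rate for the parameters, and give a direct argument.

**Lemma 3** *There is an estimator $\hat M$ such that, for every minimal $M$, with probability tending to 1 it has the graph and propositions of $M$. Its largest log-rate error $\zeta=\max|\ln(\hat\rho(s,a)/\rho(s,a))|$, taken over edges, is $O_P(N^{-1/2})$.*

**Proof:** Let $D=\lfloor\sqrt{\ln N}\rfloor$. Estimate $\rho_w$ by the label frequencies at $w$ divided by the mean holding time there. The chain has $N^{o(1)}$ words of length at most $2D+1$, each of mass $N^{-o(1)}$. By Chebyshev's inequality and a union bound, with probability tending to 1 all of them are observed and all their estimates are accurate to $N^{-1/3}$.

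Call observed words $u,v$ of length at most $D+1$ *similar* if, for every $z$ of length at most $D$, the words $uz,vz$ are either both unobserved, or both observed with equal propositions and with estimates within $N^{-1/4}$. Inequivalent states are separated by a word shorter than $|S|$. So for large $N$, on the event above, two words are similar exactly when they reach the same state.

Take the similarity classes as states, with the edges induced by appending letters. Give each class the estimate at its first word in length-lexicographic order. These words do not depend on $N$, so their estimates have error $O_P(N^{-1/2})$. If the construction does not define a chain, output any chain. ∎

From now on we condition on $\hat M$, and prove honesty for every value of $\hat M$. To bound the size of $r$, Lemma 3 lets us assume that $\hat M$ is *well fitted*: it has the right graph and propositions, and $\zeta=O(N^{-1/2})$.

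Let $G$ be the set of words that label paths in both chains with the same propositions throughout. Let $Q,\hat Q$ be the distributions of untimed traces, and let $o$ be the probability under $Q$ of a trace that $\hat M$ cannot produce. Put
$$\Delta_w=\Delta(E_w,\hat E_w),\qquad \mathcal D=\sum_{w\in G}q\pi_w\Delta_w .$$
Then
$$d(M,\hat M)\le o+\sum_{w\in G}q\pi_w\,\mathrm{TV}(f_{\rho_w},f_{\hat\rho_w}),\tag{1}$$
$$d(M,\hat M)\le \mathrm{TV}(Q,\hat Q)+2\mathcal D.\tag{2}$$

For (1), run both chains with common stopping decisions and couple each step optimally. The first disagreement is either in a step from a word of $G$, or in the propositions after equal labels. The latter has probability at most $o$. For (2), couple the untimed traces optimally and, when they agree, couple each holding time optimally.

Since $\sum_w\pi_w=1/p$, inequality (1) shows that a well fitted model is at distance $O(N^{-1/2})$.

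### 3.2. Combining Many Small Tests

Most nodes of the prefix tree have too few visits to be tested separately. The next lemma bounds their total error.

**Lemma 4** *Let $(Y_i,T_i)$, $i\in I$, be finitely many independent pairs. Let $\mu_i>0$, $b_i=\min(1,\mu_i)$, $e_i=\mathbb EY_i$ and $g_i=e_i^2/\mu_i$. Suppose that, for an absolute constant $C_0\ge1$,*
$$T_i\ge-2,\qquad g_i\le\mathbb ET_i\le2g_i,\qquad \mathbb ET_i^2\le C_0(1+g_i/b_i+g_i^2).\tag{3}$$
*Suppose also that $\mathbb Ee^{t(Y_i-e_i)}\le e^{t^2\mu_i}$ for $|t|\le1$ and all $i$ in a fixed subset $I'$. For weights $0<\lambda_i\le b_i$, with sums over $I$, put*
$$V=C\sqrt{\Big(\ell+\sum\lambda_i^2+\Big|\sum\lambda_iT_i\Big|\Big)\Big(\sum\frac{\mu_i}{\lambda_i}+\sum Y_i^2\Big)}+C\ell .$$
*Then $\sum_{i\in I'}|e_i|\le V$ with probability at least $1-\alpha/10$.*

*Suppose further that $\sum g_i=O(1)$, that $\operatorname{Var}Y_i\le2\mu_i$ for all $i$, and that $\lambda_i=\min(1,\eta\mu_i^{1/3})$ for some $\eta>0$. With $U=\sum\mu_i$ and $H=\sum\mu_i^{2/3}$,*
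$$V=O_P\Big(\sqrt{(\ell+\eta^2H)(U+H/\eta)}+\ell\Big).\tag{4}$$

**Proof:** Drop the index and put $\sigma=1/(4C_0)$. Suppose $0<\theta\le\sigma b$ and $\theta g\le\sigma$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$,
$$\mathbb Ee^{-\theta T}\le1-\theta g+C_0\theta^2+C_0\theta g(\theta/b+\theta g)\le\exp(C_0\theta^2-\theta g/2).$$
Take $\theta=\sigma\lambda/8$. If $\theta g>\sigma$, apply this bound at $\theta'=\sigma/g<\theta$, and use $e^{-\theta T}\le e^{2\theta}e^{-\theta'T}$ with $2\theta\le\sigma/4$. In either case,
$$\mathbb Ee^{-\theta T}\le\exp\big(C_0\theta^2-\tfrac{\sigma}{16}\min(1,\lambda g)\big).$$
By independence and Markov's inequality, with probability at least $1-\alpha/20$,
$$\sum_i\min(1,\lambda_ig_i)\le V_0:=C\Big(\ell+\sum\lambda_i^2+\Big|\sum\lambda_iT_i\Big|\Big).$$

Let $J=\{i\in I':\lambda_ig_i>1\}$, a deterministic set. On the event above $|J|\le V_0$, and Cauchy–Schwarz gives
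$$\sum_{I'\setminus J}|e_i|\le\sqrt{V_0\sum\mu_i/\lambda_i},\qquad
\sum_J|e_i|\le\sqrt{V_0\sum Y_i^2}+\sum_J\operatorname{sgn}(e_i)(e_i-Y_i).$$
By the Chernoff bound, the last sum is at most $C(\sqrt{\ell\sum\mu_i}+\ell)$ with probability at least $1-\alpha/20$. As $\lambda_i\le1$, the first claim follows.

Under the further assumptions, (3) gives
$$\mathbb E\Big|\sum\lambda_iT_i\Big|\le2\sum g_i+\Big(\sum\lambda_i^2\,\mathbb ET_i^2\Big)^{1/2}\lesssim1+\sum\lambda_i^2 .$$
Also $\mathbb E\sum Y_i^2\le\sum\mu_i(2+g_i)\lesssim U$, $\sum\lambda_i^2\le\eta^2H$, and $\sum\mu_i/\lambda_i\le U+H/\eta$. Markov's inequality gives (4). ∎

### 3.3. Bounding the Timing Error

Condition on the untimed traces of the second batch. The set $I=\{w\in G:n_w\ge1\}$ is known to the learner, and the holding times are independent exponentials. For a holding time $t$ observed at $w\in I$, put
$$y=e^{-\hat E_wt},\qquad v=2y-1,\qquad \psi=9y^2-8y+1 .$$
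With $m=E_w/(E_w+\hat E_w)$ we have $\mathbb Ey=m$ and $\mathbb Ey^2=m/(2-m)$. Hence
$$|\mathbb Ev|=|2m-1|=\Delta_w,\qquad \mathbb E\psi=\frac{2(2m-1)^2}{2-m}\in[\Delta_w^2,\,2\Delta_w^2].\tag{5}$$
So a *single* holding time gives a bounded estimate of the squared error at its node, up to a factor of two. Errors of opposite sign at different nodes cannot cancel.

Index the observations at $w$ by $j$, and define
$$\mu_w=n_w,\qquad Y_w=\sum_jv_j,\qquad T_w=\frac1{n_w}\Big(\sum_{j\ne j'}v_jv_{j'}+\sum_j\psi_j\Big).$$
Then $g_w=n_w\Delta_w^2$, and (5) gives $g_w\le\mathbb ET_w\le2g_w$. Since $\psi-v^2=5y^2-4y\in[-1,1]$, we have $|T_w-Y_w^2/n_w|\le1$. Thus $T_w\ge-1$. As $|v_j|\le1$, the fourth central moment of $Y_w$ is at most an absolute constant times $n_w^2$, so $\mathbb ET_w^2\le C_0(1+g_w^2)$. This proves (3). Hoeffding's lemma gives the exponential moment condition with $I'=I$.

Apply Lemma 4 with $\lambda_w=\min(1,\eta n_w^{1/3})$ and $\eta=\sqrt{\ell/H}$, taking $V=0$ if $I$ is empty. With probability at least $1-\alpha/10$ we get $\sum_{w\in G}n_w\Delta_w\le V$.

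Now remove the conditioning on the untimed traces. The left side is a sum of $N$ independent nonnegative variables, one per trace. Each has mean $\mathcal D$ and is at most the length of its trace, so its second moment is at most $2/p^2$. The Chernoff argument with $e^{-x}\le1-x+x^2/2$ shows that the sum is at least $N\mathcal D-C\sqrt{N\ell}$ with probability at least $1-\alpha/10$. Therefore
$$\mathcal D\le r_1:=V/N+C\sqrt{\ell/N}$$
with probability at least $1-\alpha/5$, for every chain $M$.

If $\hat M$ is well fitted, then $U=O_P(N)$ and $\sum g_w\le U\zeta^2=O_P(1)$. By (4),
$$r_1=O_P\big(\sqrt{\ell/N}+\ell^{1/4}H^{3/4}/N\big).$$
Moreover $\mathbb EH\le\sum_w\min\{N\pi_w,(N\pi_w)^{2/3}\}$. By Lemma 1 this is $O(N^{2/3})$, $O(N^{2/3}\ln N)$ or $O(N^\gamma)$ in the three regimes. Thus $r_1=O_P(R_{\rm fa})$.

### 3.4. Faithful Systems

Let $r_0$ be the fraction of untimed traces in the second batch that $\hat M$ cannot produce, plus $C\sqrt{\ell/N}$. Then $o\le r_0$ with probability at least $1-\alpha/10$.

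The *anchor* of a state of $\hat M$ is the first word reaching it in length-lexicographic order. If some anchor is outside $I$, report $r=1$. Otherwise, for each anchor $u$, let $\bar P_u$ be its empirical branching distribution in the second batch, and put
$$\epsilon_u=\sqrt{\frac{2\ln\big(20|\hat S|(|\Sigma|+1)/\alpha\big)}{n_u}},\qquad
r_2=\max_u\Big[\frac{K|Y_u|}{n_u}+\mathrm{TV}(\bar P_u,\hat P_u)+(K+|\Sigma|)\epsilon_u\Big].$$
Given $n_u$, the steps from $u$ are independent with density $f_{\rho_u}$. By Hoeffding's inequality and a union bound, except with probability $\alpha/10$ we have $K\Delta_u+\mathrm{TV}(P_u,\hat P_u)\le r_2$ for all anchors.

Let $M$ be $K$-faithful, let $w\in G$, and let $u$ be the anchor of the state that $w$ reaches in $\hat M$. Both words lie in $G$, so they reach states of $M$ with equal propositions. Since $\hat\rho_w=\hat\rho_u$,
$$\mathrm{TV}(P_w,\hat P_w)\le K\Delta(E_w,E_u)+\mathrm{TV}(P_u,\hat P_u)\le K\Delta_w+r_2 .$$
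Hence $\mathrm{TV}(f_{\rho_w},f_{\hat\rho_w})\le(K+2)\Delta_w+r_2$. By (1), the radius $r_0+(K+2)r_1+r_2/p$ is honest.

If $\hat M$ is well fitted, the anchors are fixed words, and each has $n_u\asymp N$ with probability tending to 1. Then $r_0$ and $r_2$ are $O_P(\sqrt{\ell/N})$, so $r=O_P(R_{\rm fa})$.

### 3.5. Arbitrary Systems

By (2) it remains to bound $\mathrm{TV}(Q,\hat Q)$. Use a Poisson number of fresh traces, with mean $N$. If this number exceeds $2N$, report $r=1$. This is always valid and happens with probability $o(1)$.

The counts $X_z$ of untimed traces $z$ are independent Poisson variables with means $\xi_z=NQ(z)$. For a threshold $\tau$ depending only on $\hat M$, $N$ and $\alpha$, put
$$I=\{z:\hat Q(z)\ge\tau\},\quad\mu_z=N\hat Q(z),\quad Y_z=X_z-\mu_z,\quad T_z=\frac{Y_z^2-X_z}{\mu_z}.$$

We check (3). Completing the square gives $T\ge-1-1/(4\mu)$, which suffices for $\mu\ge1/4$. For $\mu<1/4$, write $\mu T=X(X-1-2\mu)+\mu^2$. This is nonnegative unless $X=1$, when it exceeds $-2\mu$. The Poisson moments give $\mathbb ET=g$ and
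$$\mathbb ET^2=g^2+2\xi^2/\mu^2+4g\xi/\mu\le4+10g/b+3g^2,$$
where we used $\xi/\mu\le1+\sqrt{g/\mu}$. The exponential moment condition holds on $I'=\{z\in I:\xi_z\le\mu_z\}$.

Take $\eta=(N\tau)^{2/3}$, so that $\lambda_z=\min(1,\eta\mu_z^{1/3})\le b_z$. Since $\mathrm{TV}(Q,\hat Q)=\sum_z(\hat Q(z)-Q(z))_+$, Lemma 4 gives
$$\mathrm{TV}(Q,\hat Q)\le r_3:=\hat Q(I^c)+V/N$$
with probability at least $1-\alpha/10$. So $r_3+2r_1$ is honest for all chains.

Let $Z=\sum_{z\in I}\hat Q(z)^{2/3}$. The learner chooses the power of two $\tau\in[N^{-2},1]$ that minimizes
$$F(\tau)=\hat Q(I^c)+\frac1N\sqrt{(\ell+N^2\tau^{4/3}Z)(N+\tau^{-2/3}Z)} .$$

Suppose $\hat M$ is well fitted. A trace $z$ with label word $w$ has $Q(z)=p\pi_w$ and $|\ln(Q(z)/\hat Q(z))|\le2\zeta|w|$. Traces longer than $C\ln N$ have total probability below $N^{-2}$ in both chains. For all others, $Q(z)/\hat Q(z)\in[1/2,2]$ once $N$ is large.

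Consequently $\hat Q(I^c)$ and $Z$ obey the two bounds of Lemma 1. Also $\xi_z\le2\mu_z$ on $I$, and $\sum g_z\lesssim N\zeta^2\sum_z\hat Q(z)|w|^2=O(1)$. By (4), $r_3=O_P(F(\tau)+\ell/N)$. We bound the minimum of $F$ by exhibiting a threshold.

*Case $\gamma>2/3$.* Take $\tau\asymp(\ell/N^2)^{1/(2-\gamma)}$. Then $N^2\tau^{4/3}Z\lesssim\ell$ and $\tau^{-2/3}Z\lesssim\tau^{-\gamma}$. So $F(\tau)\lesssim\sqrt{\ell/N}+\tau^{1-\gamma}\asymp R_{\rm all}$.

*Case $\gamma\le2/3$.* Let $Z_*=1$ if $\gamma<2/3$ and $Z_*=\ln N$ otherwise, and take $\tau\asymp(\ell/(N^2Z_*))^{3/4}$. Then
$$F(\tau)\lesssim\tau^{1/3}+\sqrt{\ell/N}+\ell^{1/4}Z_*^{3/4}N^{-1/2}\lesssim R_{\rm all}.$$

Together with $r_1=O_P(R_{\rm fa})$, this proves Theorem 2(a). ∎

## 4. Lower Bounds

We prove Theorem 2(b) by hiding states at selected histories.

Let $W$ be a finite set of words of $M$. Unfold $M$ into a tree along the prefixes of $W$, and send each edge that leaves the tree to the corresponding state of $M$. Copies keep their propositions. Independently for each $w\in W$, replace $\rho_w$ by a vector drawn from a finitely supported distribution $\nu_w$, without enlarging its support. Delete edges of rate zero and unreachable states. The result is a random finite chain $M'$.

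Draw $M'$ once and then draw $N$ traces from it. The density of this sample relative to a sample from $M$ is $\prod_{w\in W}\Gamma_w$, where
$$\Gamma_w=\int\prod_{j=1}^{n_w}\frac{f_\rho(a_j,t_j)}{f_{\rho_w}(a_j,t_j)}\,d\nu_w(\rho)$$
and the inner product runs over the steps taken from $w$. The Kullback–Leibler divergence of the sample of $M$ from the mixture is therefore
$$\mathrm{KL}=\sum_{w\in W}\mathbb E_M[-\ln\Gamma_w].$$

**Lemma 5** *There is an absolute $c_0>0$ with the following property. Suppose that $M'$ always lies in $\mathcal C$, that $d(M,M')\ge2\epsilon$ with probability at least $1-\alpha$, and that $\mathrm{KL}\le c_0\ell$. Then every learner honest for $\mathcal C\ni M$ has $\Pr_M[r\ge\epsilon]\ge1/2$.*

**Proof:** Otherwise the event $\{d(M,\hat M)\le r<\epsilon\}$ has probability at least $1/2-\alpha\ge3/8$ under $M$. For any $M'$ at distance at least $2\epsilon$, this event implies $d(M',\hat M)>r$. Its probability under the mixture is thus at most $2\alpha\le1/4$.

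By data processing, KL is at least the divergence of a coin of bias $3/8$ from a coin of bias $2\alpha$. The ratio of that divergence to $\ell$ is positive and continuous for $\alpha\in(0,1/8]$, and tends to $3/8$ as $\alpha\to0$. Take $c_0$ below its infimum. ∎

### 4.1. Hidden Exit Rates

Suppose that each $\rho_w$, $w\in W$, is multiplied by $1\pm x_w$ with $0\le x_w\le1/4$. The distribution of untimed traces does not change. The last step of a trace starts at $w$ with probability $pq\pi_w$, and these events are disjoint. Comparing the probabilities that this step lasts longer than $1/E_w$ gives
$$d(M,M')\ge\frac{pq}4\sum_{w\in W}\pi_wx_w.\tag{6}$$

If $M$ is $K'$-faithful with $K'<K$, then $M'$ is $K$-faithful once $\max x_w$ is below a constant depending on $M$ and $K$. Indeed, states with equal branching distributions impose no constraint. For the finitely many other pairs of states of $M$ with equal propositions, the inequality with $K$ is strict, so it survives small changes of the exit rates.

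**Lemma 6** *If $\nu_w$ is uniform on $(1\pm x)\rho_w$ with $0\le x\le1/4$, then $\mathbb E_M[-\ln\Gamma_w]\le C(N^2\pi_w^2+N\pi_w)x^4$.*

**Proof:** Condition on $n_w=n$. With $u_j$ independent standard exponentials,
$$\Gamma_w=\tfrac12\sum_\pm(1\pm x)^ne^{\mp x\sum u_j}\ge(1-x^2)^{n/2}\ge e^{-nx^2}.$$
If $nx^2\ge1$, then $-\ln\Gamma_w\le nx^2\le n^2x^4$.

Otherwise $\Gamma_w\ge1/e$. From $-\ln y\le1-y+(y-1)^2/y$ and $\mathbb E\Gamma_w=1$ we get $\mathbb E[-\ln\Gamma_w]\le e(\mathbb E\Gamma_w^2-1)$. Direct integration gives
$$\mathbb E\Gamma_w^2=\frac14\Big[\Big(1+\frac{x^2}{1+2x}\Big)^n+\Big(1+\frac{x^2}{1-2x}\Big)^n+2(1-x^2)^n\Big].$$
In the binomial expansions, the first-order terms contribute $2nx^4/(1-4x^2)$. The higher-order terms contribute at most $Cn^2x^4$, as $nx^2<1$.

So the conditional expectation is at most $Cn^2x^4$ in both cases. Finally $\mathbb En_w^2\le N^2\pi_w^2+N\pi_w$. ∎

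We apply Lemma 5 to three constructions, with $c$ a small constant.

*The first term.* Multiply the rates at the empty word by $1+x$, where $x=c\sqrt{\ell/N}$. Then $\mathrm{KL}=qN(x-\ln(1+x))\le c^2\ell$, and (6) gives distance $\gtrsim\sqrt{\ell/N}$. This settles both classes if $\gamma<2/3$ or $\ell\ge N^\gamma$. Assume from now on that $\ell\le N^\gamma$.

*Case $\gamma>2/3$.* Use Lemma 6 with $W=B_{1/N}$ and $x=c(\ell/N^\gamma)^{1/4}$. By Lemma 1, $\mathrm{KL}\lesssim N^\gamma x^4=c^4\ell$. By (6), the distance is
$$\gtrsim N^{\gamma-1}x=c\,\ell^{1/4}N^{-(1-3\gamma/4)}.$$
This settles the faithful class.

*Case $\gamma=2/3$.* Put $\tau_j=\beta^j$ for $1\le j\le J$, where $J\asymp\ln N$ is maximal with $\tau_J\ge1/N$. The sets $B_{\tau_j}$ are disjoint. On $B_{\tau_j}$ use Lemma 6 with
$$x_j=c\Big(\frac{\ell}{JN^2\tau_j^{4/3}}\Big)^{1/4}\le c .$$
Then $\mathrm{KL}\lesssim\sum_jN^2\tau_j^{4/3}x_j^4=c^4\ell$. The distance is $\gtrsim\sum_j\tau_j^{1/3}x_j=c\,\ell^{1/4}J^{3/4}N^{-1/2}$. This settles both classes.

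### 4.2. Hidden Branching

There remains the class of all chains, with $\gamma>2/3$ and $\ell\le N^\gamma$. Since $\gamma>0$, some state $s$ has at least two edges. Its rate vector $\rho$ can therefore be written as a finite convex combination
$$\rho=\sum_j\omega_j\rho_j,\qquad\omega_j>0,\quad\rho_j\ne\rho,\quad|\rho_j|=|\rho|.\tag{7}$$

Put $\tau=c(\ell/N^2)^{1/(2-\gamma)}$. Form $W$ by extending each word of $B_\tau$ along a shortest path to $s$. Then $W$ is prefix-free, $|W|\asymp\tau^{-\gamma}$, and its masses are $\asymp\tau$. Let $\nu_w$ keep $\rho$ with probability $1/2$ and choose $\rho_j$ with probability $\omega_j/2$.

Because the totals in (7) agree, $\sum_j\omega_jf_{\rho_j}=f_\rho$. So $\Gamma_w=1$ when $n_w\le1$, and $\Gamma_w\ge1/2$ always. Hence
$$\mathrm{KL}\le\sum_{w\in W}\Pr[n_w\ge2]\le\sum_{w\in W}N^2\pi_w^2\lesssim N^2\tau^{2-\gamma}=c^{2-\gamma}\ell .$$

Since $\ell\le N^\gamma$, we have $|W|\gtrsim c^{-\gamma}\ell$, which exceeds $8\ell$ for small $c$. By Hoeffding's inequality, at least a quarter of $W$ is changed, except with probability $e^{-|W|/8}\le\alpha$.

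As $W$ is prefix-free, the events that a step is taken from $w\in W$ are disjoint and have the same probabilities in $M$ and $M'$. When a quarter of $W$ is changed,
$$d(M,M')\ge\sum_{w\in W}q\pi_w\,\mathrm{TV}(f_{\rho_w},f_{\rho'_w})\gtrsim\tau^{1-\gamma}.$$
Lemma 5 completes the proof of Theorem 2(b). ∎

## 5. Which Promises Help

Let $M$ be strongly connected, with some state having at least two edges. The entropy rate $h$ of its unstopped label sequence is then positive. At $(p,\theta)=(0,1)$, the logarithm of the spectral radius of $A_\theta$ vanishes. By first-order perturbation of the Perron eigenvalue, its partial derivatives there are $-1$ in $p$ and $-h$ in $\theta$. Therefore $1-\gamma\sim p/h$ as $p\to0$, and the exponent of $R_{\rm all}$ is asymptotic to $2p/h$.

We now determine which restrictions on rates prevent this decay.

**Definition 4** *Let $\Lambda$ be a set of nonzero rate vectors, and let $\mathcal C_\Lambda$ be the class of chains whose rate vectors all lie in $\Lambda$. A vector $\rho\in\Lambda$ is* mixable *if it has a representation (7) with every $\rho_j\in\Lambda$.*

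**Theorem 7** *Let $\Lambda$ be compact and semialgebraic, let $M\in\mathcal C_\Lambda$ be strongly connected, and fix $\alpha$.*

*(a) If some rate vector of $M$ is mixable, then $\gamma>2/3$ for all small $p$. Whenever $\gamma>2/3$, both parts of Theorem 2 hold for $\mathcal C_\Lambda$ with $R=N^{-2(1-\gamma)/(2-\gamma)}$.*

*(b) Otherwise there is a $\kappa>0$, independent of $p$, such that for every $p$ some learner honest for $\mathcal C_\Lambda$ has $r=O_P(N^{-\kappa})$ on $M$. The learner does not depend on $M$.*

**Proof:** (a) A mixable vector has at least two positive entries, so $\gamma\to1$ as $p\to0$. The construction of Section 4.2 stays in $\mathcal C_\Lambda$, and the learner of Section 3.5 matches its bound.

(b) For a step $(a,t)$, consider the vector consisting of the indicator vector of $a$ followed by $e^{-t}$ and $e^{-2t}$. Its mean under $f_\rho$ is
$$\Phi(\rho)=\Big(\frac{\rho}{|\rho|},\ m,\ \frac m{2-m}\Big),\qquad m=\frac{|\rho|}{1+|\rho|}.$$
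For a rate vector $\rho_0$ of $M$, define
$$\omega(x)=\max\Big\{\int\|\rho-\rho_0\|_1\,d\nu:\ \Big\|\int\Phi\,d\nu-\Phi(\rho_0)\Big\|_\infty\le x\Big\},$$
where $\nu$ ranges over distributions on $\Lambda$. The two integrals jointly range over the convex hull of a compact semialgebraic set. By Carathéodory's theorem, finitely supported $\nu$ suffice, and this hull is compact and semialgebraic. Hence $\omega$ is semialgebraic.

Suppose $\int\Phi\,d\nu=\Phi(\rho_0)$. Since $m/(2-m)$ is strictly convex, every atom of $\nu$ has total rate $|\rho_0|$. The first coordinates then show that $\nu$ has mean $\rho_0$. As $\rho_0$ is not mixable, $\nu$ is concentrated at $\rho_0$.

Thus $\omega(0)=0$, and by compactness $\omega(x)\to0$ as $x\to0$. A semialgebraic function that tends to zero at $0^+$ is $O(x^e)$ for some $e>0$ [3, Section 2.6]. Choose $\kappa\in(0,1/2]$ with $\omega(x)=O(x^{2\kappa})$ for every rate vector of $M$. This choice does not involve $p$.

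The learner fits $\hat M$ by Lemma 3. For a state $\hat s$, let $G(\hat s)$ be the words of $G$ that reach it. If this set is nonempty, let $\nu_{\hat s}$ be the distribution of $\rho_w$ when $w\in G(\hat s)$ is drawn with probability proportional to $\pi_w$.

From a fresh batch, collect the last steps of those traces whose last step starts in $G(\hat s)$. Given their number, they are independent with density $\int f_\rho\,d\nu_{\hat s}$. Hoeffding's inequality gives boxes that contain $\int\Phi\,d\nu_{\hat s}$ for all $\hat s$ with probability at least $1-\alpha/2$. A state with no data gets the whole space as its box.

Let $r_4$ be the supremum of $\int\mathrm{TV}(f_\rho,f_{\hat\rho(\hat s,\cdot)})\,d\nu$ over all states $\hat s$ and all distributions $\nu$ on $\Lambda$ with $\int\Phi\,d\nu$ in the box of $\hat s$. An empty supremum is 0. By (1), the radius $r_0+r_4/p$ is honest for $\mathcal C_\Lambda$, with $r_0$ as in Section 3.4.

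If $\hat M$ is well fitted, each box lies within $O_P(N^{-1/2})$ of the corresponding $\Phi(\rho_0)$. Also $\mathrm{TV}(f_\rho,f_{\rho'})\lesssim\|\rho-\rho'\|_1$ when total rates are bounded away from zero. The bound on $\omega$ gives $r_4=O_P(N^{-\kappa})$. ∎

## 6. Examples

**One state.** Let $M$ have one state and two self-loops $a,b$ of rate 1. It is 0-faithful and has $\gamma=\ln2/\ln(2/q)$. At fixed $\alpha$, certifying radius $\epsilon$ takes order $\epsilon^{-x}$ traces, with $x$ as follows. The value $p=0.1$ is the one suggested in [15].

| $p$ | $\gamma$ | $x$, no promise | $x$, faithful |
|---|---|---|---|
| 0.3 | 0.660 | 2 | 2 |
| 0.1 | 0.868 | 4.29 | 2.87 |
| 0.01 | 0.986 | 35.5 | 3.84 |

**A single nested property.** The probability of one fixed set of traces can be estimated at rate $N^{-1/2}$ by counting. The lower bound returns once a property refers to probabilities at the states visited.

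Consider the probability of visiting a state $s$ with $P(s,a)\ge3/4$. In the chain above it is 0. Apply the construction of Section 4.2 to all words of length $D$, with the vectors $(3/2,1/2)$ and $(1/2,3/2)$. With probability tending to 1 as $D$ grows, the property has probability at least $q^D/8$ in $M'$. Meanwhile $\mathrm{KL}\le N^2(q^2/2)^D$.

By the proof of Lemma 5, an honest interval for this one number with half-width below $\epsilon=q^D/16$ requires $N\gtrsim(\sqrt2/q)^D$. For $\gamma>2/3$ this is the full exponent in the third column.

**Without time stamps.** Replace the two vectors of the last example by $(3,1)$ and $(1/3,1)$. The untimed traces have the same distribution as before, but only the rate of $a$ varies, so every $M'$ is 2-faithful. A learner that ignores holding times therefore faces the same lower bound even under the promise of 2-faithfulness.

## 7. Conclusion and Future Work

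Identification in the limit can be strengthened to a finite-sample error bound with no assumption on the number of states. For strongly connected chains, the order of the best such bound is determined by the growth exponent of the prefix tree. Holding times do not improve it for arbitrary systems, but they keep its exponent above $1/4$ for faithful ones.

The constants in our rates, and the sample size from which the rates apply, depend on the chain and on $p$. It would be useful to make this dependence explicit. We also leave open the exact rates for chains that are not strongly connected, and the best exponent in Theorem 7(b).
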